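# Limits of branching and cutting on the edge and edge-assignment models for kidney exchange

Claude

*Autonomous unpublished manuscript*

**Abstract**

Integer programming models for kidney exchange are usually ranked by their linear relaxations. We ask whether branching and cutting can make up for a weak model, allowing arbitrary integer disjunctions and split cuts but no new variables.

For every fixed cycle limit $k\ge5$ we construct unit-weight pools of $n$ pairs on which the edge formulation needs a tree of size $2^{\Omega(n^{\alpha}/\log^2 n)}$, where $\alpha=1-2/(\lfloor (k+1)/3\rfloor+1)$. With a suitable numbering of the pairs, both reduced compact formulations of Constantino, Klimentova, Viana and Rais solve these pools at the root. The exponent $\alpha$ tends to 1 as $k$ grows, and size $n^n$ always suffices. With exponent $1/3$, we also separate the reduced extended edge formulation from the edge formulation for $k=4$ and weights 1 and 2, and from the edge-assignment formulation for $k$ proportional to $n$. The main tool is a sunflower lemma for hypergraph matchings.

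*Keywords:* Kidney exchange, integer programming, branch-and-cut, lower bounds.

## 1. Introduction

A patient whose willing kidney donor is incompatible can join a pool of such pairs and receive a transplant through a cycle of donations. For logistical reasons a cycle may involve at most $k$ pairs. Choosing the best collection of disjoint cycles is the *Kidney Exchange Problem* (KEP).

The classical integer programs for the KEP are the edge formulation (E) and the cycle formulation (C) [2, 3]. Constantino et al. [1] added two compact ones, the edge-assignment formulation (EA) and the extended edge formulation (EE). They proved that the linear programming (LP) bound of C dominates that of EE, that EE dominates EA, and that E and EE are incomparable. In their experiments E and EA were much slower than EE.

A comparison of LP bounds leaves open whether better cuts or a better branching rule could remove the difference. We show that in the worst case they cannot. For trees with arbitrary integer disjunctions and split cuts, we prove the following lower bounds on pools of $n$ pairs where the reduced EE has no integrality gap.

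| Model | Cycle limit | Weights | Tree size |
|---|---|---|---|
| E | fixed $k\ge5$, $r=\lfloor (k+1)/3\rfloor$ | unit | $2^{\Omega(n^{(r-1)/(r+1)}/\log^2n)}$ |
| E | a suitable $k=\Theta(\log n)$ | unit | $2^{\Omega(n/\log^6 n)}$ |
| E | $k=4$ | 1 and 2 | $2^{\Omega(n^{1/3}/\log^2n)}$ |
| EA | $k=\Theta(n)$ | unit | $2^{\Omega(n^{1/3}/\log^2n)}$ |

The compact models depend on a numbering of the pairs, which we treat as part of the instance. Every instance has a tree for E of size at most $n^n$, so the exponent in the first row approaches the best possible one. In the last row $k$ must grow: for fixed $k$ and unit weights, EA reaches the LP bound of C with a polynomial tree.

Section 2 discusses earlier work and Section 3 defines the models and the trees. Section 4 proves a general lower bound, which Section 5 applies to the KEP. Section 6 lists the cases left open.

## 2. Literature review

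### 2.1. Formulations for the KEP

The position-indexed formulation [4] refines EE and attains the LP bound of C with polynomial size. Further models appear in [5, 6], and [7] is a recent survey. These works compare models by size, LP bound and experiment. We know of no earlier separation between them that allows general disjunctions.

### 2.2. Lower bounds for branch-and-bound

Branch-and-bound with general disjunctions is also called *stabbing planes* [8]. Exponential lower bounds are given in [9, 10, 11], for programs with exponentially many constraints or with continuous variables. For fixed $k$, model E has neither feature. That an extended formulation can strengthen split cuts was shown in [12].

Gläser and Pfetsch [13] obtained the first superpolynomial bounds for compact pure integer programs, by converting trees into the monotone real circuits of Pudlák [14]. Our Lemma 2 is a variant of their theorem and follows their proof, with one input per constraint as in [15].

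The other close work is that of Cavalar et al. [16]. They combine Razborov's approximation method [17] with a sunflower lemma for graph matchings, and obtain a $2^{N^{1/3-o(1)}}$ bound for monotone Boolean circuits deciding bipartite perfect matching. That exponent has since been raised to $1/2$, a result we recall as due to A. Rao and which is quoted in [18]. We do not improve these bounds for graphs.

Our Lemma 1 extends the sunflower lemma of [16], in the range we need, to $r$-partite hypergraphs by a different proof. This extension produces the exponents tending to 1. Its first step is the usual passage to a spread family [19]. Hypercontractivity has previously been applied to random matchings in communication complexity [20, 21].

## 3. Problem definition and formulations

Let $G(V,A)$ be a loopless digraph with $V=\{1,\dots,n\}$ and positive integer arc weights $w_{ij}$. An *exchange* is a set of node-disjoint cycles of length at most $k$. The KEP asks for an exchange of maximum weight. Logarithms are to base 2.

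### 3.1. The four models

All variables are binary. Model **C** has a variable for each cycle of length at most $k$ and allows each node to be used at most once. Model **E** maximizes $\sum w_{ij}x_{ij}$ subject to

$$\sum_j x_{ji}=\sum_j x_{ij}\le 1\qquad \forall i\in V,\tag{1a}$$

$$\sum_{t=1}^k x_{i_ti_{t+1}}\le k-1\qquad\text{for all paths on distinct nodes } i_1,\dots,i_{k+1}.\tag{1b}$$

We use the reduced versions of the compact models, in which a cycle is indexed by its lowest node $l$. Let $d^l$ denote distance in the subgraph induced by $\{l,\dots,n\}$, and put

$$V^l=\{i\ge l: d^l_{li}+d^l_{il}\le k\},\qquad A^l=\{(i,j)\in A: i,j\in V^l,\ d^l_{li}+1+d^l_{jl}\le k\}.$$

An index with $V^l=\{l\}$ represents no cycle and is discarded. Eliminated variables are read as zero.

Model **EA** has the variables and objective of E, together with variables $y_i^l$ for $i\in V^l$. Its constraints are (1a) and, for all $i$, $l$ and $(i,j)\in A$,

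$$\sum_i y_i^l\le k,\qquad \sum_l y_i^l=\sum_j x_{ij},\qquad y_i^l\le y_l^l,\tag{2a}$$

$$y_i^l+x_{ij}\le 1+y_j^l.\tag{2b}$$

Model **EE** has variables $x_{ij}^l$ for $(i,j)\in A^l$. It maximizes $\sum_l\sum w_{ij}x^l_{ij}$ subject to, for all $i$ and $l$,

$$\sum_j x^l_{ji}=\sum_j x^l_{ij}\le\sum_j x^l_{lj},\qquad \sum_l\sum_j x^l_{ij}\le1,\qquad \sum_{(i,j)\in A^l}x^l_{ij}\le k.\tag{3}$$

### 3.2. Branch-and-cut trees

A *tree* for a linear system branches at each internal node on a disjunction $\pi x\le\delta$ or $\pi x\ge\delta+1$. The vector $\pi$ and the number $\delta$ are integral and otherwise arbitrary. The tree *refutes* the system if the LP at every leaf is infeasible. Its *size* is its number of leaves.

A tree *proves the bound $\beta$* for a model if it refutes the LP relaxation together with the row "objective $\ge\lfloor\beta\rfloor+1$". It *solves* the instance if $\beta$ is the optimum.

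This definition covers rational split cuts, including Gomory and lift-and-project cuts. To add such a cut, scale it to integers and branch on it. The child that violates the cut is closed by the split that generated it, at a cost of two leaves. The definition does not cover new variables or pruning by symmetry.

## 4. A lower bound for trees

Fix $r\ge2$, $N\ge2$ and $0<p\le1/2$. Let $P_1,\dots,P_r$ be disjoint sets of $N$ *items* each. A *tuple* consists of one item from each $P_i$. A *matching* is a set of disjoint tuples, and it is *perfect* if it has $N$ of them.

Let $Z$ contain each item independently with probability $p$. Put $\xi_v=1-1/p$ if $v\in Z$, and $\xi_v=1$ otherwise. These variables are independent, have mean zero and satisfy $|\xi_v|\le1/p$.

Say that $Z$ *accepts* a tuple $e$ if $\prod_{v\in e}\xi_v\ne1$. We use three immediate facts:

- If $Z$ accepts $e$, then $Z\cap e\neq\emptyset$.
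- If $|Z\cap e|=1$, then $Z$ accepts $e$.
- For $r=2$ and $p=1/2$, acceptance is equivalent to $|Z\cap e|=1$.

For a matching $\rho$, let $C_\rho$ be the family of sets $Z$ that accept every tuple of $\rho$.

### 4.1. Sunflowers of hypergraph matchings

**Lemma 1.** *Let $1\le\ell\le K$ and $R=16\ell(2K/p^2)^r$. Let $F$ be a family of more than $R^\ell$ matchings of size $\ell$. Then some proper subset $\rho_0$ of a member of $F$ satisfies*

$$\Pr\big[Z\notin C_{\rho\setminus\rho_0}\text{ for every }\rho\in F\text{ with }\rho\supseteq\rho_0\big]\le2^{-K}.$$

*Proof.* Choose $\rho_0$ inclusion-maximal such that more than $R^{\ell-|\rho_0|}$ members contain it. The empty set qualifies and no set of size $\ell$ does. Let $\tau=\rho\setminus\rho_0$, where $\rho$ is a uniformly random member containing $\rho_0$. By maximality, $\Pr[\sigma\subseteq\tau]\le R^{-|\sigma|}$ for every matching $\sigma$.

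Consider the multilinear polynomial

$$\Psi(\xi)=\mathbb E_\tau\prod_{e\in\tau}\Big(1-\prod_{v\in e}\xi_v\Big)=1+\sum_{j=1}^{\ell}(-1)^j\Psi_j(\xi),\qquad \Psi_j(\xi)=\sum_S a_S\prod_{v\in S}\xi_v .$$

In $\Psi_j$, the set $S$ has $j$ items in each part, and $a_S$ is the sum of $\Pr[\sigma\subseteq\tau]$ over the $(j!)^{r-1}$ matchings $\sigma$ with union $S$. Thus $a_S\le (j!)^{r-1}R^{-j}$ and $\sum_Sa_S\le\binom{\ell}{j}\le\ell^j/j!$. It follows that

$$\sum_S a_S^2\le(\ell j^{r-2}/R)^j .$$

The hypercontractive inequality [22, Theorem 9.21] states that a multilinear polynomial $f$ of degree at most $d$ in independent uniform signs satisfies $\|f\|_q\le(q-1)^{d/2}\|f\|_2$ for $q\ge2$. The function $|\Psi_j|^q$ is convex in each coordinate. Its expectation therefore does not decrease when the $\xi_v$ are replaced, one at a time, by independent uniform choices of $\pm1/p$.

We use a different moment for each $j$, namely $q=2K/j\ge2$. This gives

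$$\|\Psi_j(\xi)\|_q\le\Big(\Big(\frac q{p^2}\Big)^r\,\frac{\ell j^{r-2}}R\Big)^{j/2}=\Big(\frac1{16j^2}\Big)^{j/2}\le4^{-j}.$$

By Markov's inequality, $\Pr[|\Psi_j|\ge2^{-j}]\le2^{-jq}=2^{-2K}$. So $\Psi\neq0$ except with probability at most $\ell2^{-2K}\le2^{-K}$. Whenever $\Psi\ne0$, one of the products in its definition is nonzero, and $Z\in C_\tau$ for that $\tau$. □

### 4.2. From trees to circuits

In a *monotone circuit*, each gate takes values in a linearly ordered set and is a nondecreasing function of at most two inputs or earlier gates. Inputs are real and are not counted as gates.

**Lemma 2** (after [13]). *Suppose that a tree of size $s$ refutes a system $Dx\le b$ in $m$ variables. Let $U_0,U_1\subset\mathbb Z^m$ be finite, with $|U_1|<2^B$ for an integer $B\ge1$. Then there is a monotone circuit with at most $(m+4)s^{1+\log B}$ gates, one input per row and output in $\{0,1\}$, which returns 0 on $b-Du$ for all $u\in U_0$ and 1 on $Dv$ for all $v\in U_1$.*

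*Proof.* We use induction on the tree. At a leaf, take Farkas multipliers $\lambda\ge0$ with $\lambda D=0$, $\lambda b<0$ and at most $m+1$ nonzero entries. On input $z$, the circuit tests whether $\lambda z\ge0$. This takes at most $m+1$ gates.

Otherwise, orient the root disjunction so that the smaller subtree has the row $-\pi x\le-\delta-1$ and the other has the row $\pi x\le\delta$. Let $\Phi'$ and $\Phi''$ be their circuits, each with a last input for the new row.

Choose integers $\gamma_0<\dots<\gamma_{2^B-1}$ such that $\gamma_0\le\delta-\pi u$ for all $u\in U_0$, and such that every $\pi v$ with $v\in U_1$ occurs with a positive index. Let $a$ be the largest $i\ge1$ with $\Phi'(z,-\gamma_i)=1$, or 0 if there is none. Define $\Phi(z)=\Phi''(z,\gamma_a)$.

If $z=Dv$, then $\gamma_a\ge\pi v$, so $\Phi(z)=1$. If $z=b-Du$, then $\Phi'(z,-\gamma)=0$ for every $\gamma\ge\delta+1-\pi u$. Hence $\gamma_a\le\delta-\pi u$ and $\Phi(z)=0$.

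Binary search computes $a=a_B$ from $a_0=0$ and

$$a_{i+1}=2a_i+\Phi'\big(z,-\gamma_{(2a_i+1)2^{B-i-1}}\big).$$

To perform one step monotonically, take a copy of $\Phi'$ and *tag* its last input: replace it by a gate that maps $a_i$ to the pair consisting of $a_i$ and the required value. Pairs are ordered lexicographically, so this gate is monotone.

Add a top element $\top$ to each value set, and let a gate return $\top$ if an argument is $\top$. A gate with one tagged argument passes on the tag. A gate $g$ with two tagged arguments $(t,y)$ and $(t',y')$ returns $(t,g(y,y'))$ if $t=t'$, and $(\min(t,t'),\top)$ otherwise. All these gates are monotone, and in an actual evaluation every tag equals $a_i$. A final gate maps $(t,y)$ to $2t+y$, reading $\top$ as 1. If the output of the copy is untagged, this gate reads $a_i$ directly.

Each step uses two gates more than $\Phi'$, and one further gate computes $\gamma_a$. Let $c,c',c''$ be the gate counts of $\Phi,\Phi',\Phi''$, each increased by 3. Then $c\le Bc'+c''$. The smaller subtree has at most $s/2$ leaves, so induction gives $c\le(m+4)sB^{\log s}$. □

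### 4.3. The general bound

Put

$$\alpha=\frac{r-1}{r+1},\qquad h=\Big\lfloor\frac{p^2N^\alpha}{32\,r\log N}\Big\rfloor .\tag{4}$$

**Theorem 1.** *Assume $h\ge1$. Let $Dx\le b$ be a system in $m$ variables and $\mathcal Z$ a family of item sets. Suppose that there are integer vectors $u(M)$, for perfect matchings $M$, and $v(Z)$, for $Z\in\mathcal Z$, such that:*

*(a) $\Pr[Z\in\mathcal Z\cap C_\rho]\ge N^{-2rh}$ for every matching $\rho$ with $|\rho|\le h$;*

*(b) for every $M$ and every row there is $\rho\subseteq M$ with $|\rho|\le h$ such that $u(M)+v(Z)$ satisfies the row for all $Z\in\mathcal Z\cap C_\rho$.*

*Then the size $s$ of any tree refuting the system satisfies*

$$\log s\ge\frac{h-\log(m+4)}{1+\log(rN+1)} .$$

*Proof.* Apply Lemma 2 with $B=rN+1$. It suffices to show that the resulting circuit has at least $2^h$ gates, so suppose that it has fewer. We follow the approximation method for real gates [14, 17].

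For a gate or input $g$, write $g(M)$ for its value on $b-Du(M)$ and $g(Z)$ for its value on $Dv(Z)$. Initially all perfect matchings and all members of $\mathcal Z$ are *alive*. We process the gates in order and discard some of these objects, so that every processed $g$ has the following property.

> (∗) For every live $M$ there is $\rho\subseteq M$ with $|\rho|\le h$ such that $g(Z)\le g(M)$ for all live $Z\in C_\rho$.

The inputs satisfy (∗) by (b), and discarding preserves (∗). By monotonicity, the next gate $g$ satisfies (∗) with $2h$ in place of $h$.

Put $L=3N^r$ and $\varepsilon_j=L^{-2h-j}$. For $|\rho|\le2h$, let $\theta(\rho)$ be the least $y$ such that

$$\Pr[Z\text{ is alive},\ Z\in C_\rho,\ g(Z)>y]\le\varepsilon_{|\rho|}.$$

Here $y$ ranges over the values $g(Z)$ and a new bottom element. For $h<\ell\le2h$, let $F_\ell$ consist of the matchings $\rho$ of size $\ell$ such that $\theta(\rho)<\theta(\rho')$ for every proper subset $\rho'$.

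We claim that

$$|F_\ell|\le(2^{-r}N^{r-1})^\ell.\tag{5}$$

Take $K=4h\log L$, so that $\ell\le K\le8rh\log N$. By (4), the constant of Lemma 1 satisfies

$$R\le32h\,(16rh\log N/p^2)^r\le N^\alpha(N^\alpha/2)^r=2^{-r}N^{r-1}.$$

If (5) fails, Lemma 1 supplies a matching $\rho_0$ of some size $j<\ell$. Let $y$ be the largest $\theta(\rho)$ among the members of $F_\ell$ containing $\rho_0$. Then $y<\theta(\rho_0)$. There are at most $N^{r(\ell-j)}$ such members, so

$$\Pr[Z\text{ is alive},\ Z\in C_{\rho_0},\ g(Z)>y]\le2^{-K}+N^{r(\ell-j)}\varepsilon_\ell\le\tfrac23\varepsilon_j .$$

This contradicts the definition of $\theta(\rho_0)$ and proves (5).

Discard every $M$ containing a member of some $F_\ell$. A uniformly random $M$ contains a given matching of size $\ell\le2h\le N/2$ with probability at most $(2/N)^{(r-1)\ell}$. The discarded fraction is thus at most $\sum_{\ell>h}2^{-\ell}=2^{-h}$.

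Also discard every live $Z$ such that $Z\in C_\rho$ and $g(Z)>\theta(\rho)$ for some $|\rho|\le2h$. These sets have total probability at most $\sum_jN^{rj}\varepsilon_j\le\frac32\varepsilon_0$.

For a remaining $M$, take an inclusion-minimal $\rho\subseteq M$ with $|\rho|\le2h$ and $\theta(\rho)\le g(M)$. One exists by the weaker form of (∗). It belongs to no $F_\ell$, so $|\rho|\le h$. This establishes (∗) for $g$.

After fewer than $2^h$ gates, some $M$ is still alive. At the output, $g(M)=0$ and $g(Z)=1$ for all $Z\in\mathcal Z$. By (∗), all of $\mathcal Z\cap C_\rho$ has been discarded for some $|\rho|\le h$. But the total discarded probability is at most $\frac32\,2^h\varepsilon_0<N^{-2rh}$, contradicting (a). □

## 5. Comparison of tree sizes for different models

### 5.1. Edge formulation

**Theorem 2.** *Let $k\ge5$, $r=\lfloor(k+1)/3\rfloor$ and $\alpha=(r-1)/(r+1)$. For every $N$ there is a unit-weight instance with $n=(k+1)N$ nodes and the following properties.*

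*(i) The optimum and the LP bounds of EA and EE all equal $kN=n-N$.*

*(ii) For fixed $k$ and fixed $0<\varepsilon\le1$, every tree for E proving the bound $n-\varepsilon N$ has size $2^{\Omega(n^\alpha/\log^2n)}$.*

*(iii) Statement (ii) remains true after adding any finite set of valid inequalities, each involving only arcs with an end in some set of $h$ nodes. Here $h=\Theta(n^\alpha/\log n)$ is given by (4) with $p=\varepsilon/(2r)$.*

*(iv) If $k=3\lceil\log N\rceil-1$, every tree for E solving the instance has size $2^{\Omega(n/\log^6n)}$.*

*Proof.* Each item $v$ has three nodes $a_v,o_v,b_v$, a *shortcut* $a_v\to b_v$ and a *detour* $a_v\to o_v\to b_v$. For $v\in P_1$, a private path of $k-3r+1\ge0$ further nodes leads into $a_v$. The first node of an item is its *entry*, and $b_v$ is its *exit*. Join the exit of each item of $P_i$ to the entry of each item of $P_{i+1}$, with indices modulo $r$. Number the entries of $P_1$ as $1,\dots,N$.

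Let $u(M)$ select the $r$ exit-to-entry arcs within each tuple of $M$. Let $v(Z)$ select the private paths, the shortcuts of the items in $Z$ and the detours of the other items. Then $x=u(M)+v(Z)$ is a union of $N$ disjoint cycles. The cycle of a tuple $e$ has length $k+1-|Z\cap e|$, and $x$ has value $n-|Z|$.

Taking $Z=P_1$ gives an exchange of value $kN$. Deleting nodes $1,\dots,N$ leaves an acyclic graph, so EA and EE retain only these $N$ indices. Each index contributes at most $k$ to the LP value. This proves (i).

For (ii), take $p=\varepsilon/(2r)$ and $\mathcal Z=\{Z:|Z|<\varepsilon N\}$, with $N$ large enough that $h\ge1$. We check the conditions of Theorem 1.

Given $|\rho|\le h$, require $Z$ to contain exactly the $P_1$-item of each tuple of $\rho$. This has probability at least $p^{rh}$. Independently, by Markov's inequality, the other items contribute fewer than $3\varepsilon N/4$ elements with probability at least $1/3$. Since $h\le\varepsilon N/4$ and $p^{rh}/3\ge N^{-2rh}$, condition (a) holds.

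For $Z\in\mathcal Z$, the vector $x$ satisfies the objective row, the variable bounds and (1a). For a row (1b), let $e\in M$ be the tuple whose items contain the first node of the path. The row fails only if the entire path lies on the cycle of $e$, which forces $Z\cap e=\emptyset$. So $\rho=\{e\}$ satisfies (b). Theorem 1 with $m\le n^2$ now gives (ii).

For (iii), consider a valid inequality whose arcs all meet a set $W$ of $h$ nodes. Let $\rho$ consist of the tuples of $M$ whose items contain a node of $W$. For $Z\in C_\rho$, the cycles of $\rho$ form an exchange that agrees with $x$ on every arc meeting $W$. Hence $x$ satisfies the inequality, and (b) still holds.

For (iv), take $\varepsilon=1$ and $r=\lceil\log N\rceil$ in the same argument. Then $N^\alpha\ge N/4$ and $h=\Omega(N/\log^4N)$. Therefore $\log s=\Omega(N/\log^5N)=\Omega(n/\log^6n)$. □

The next two theorems use $r=2$, $p=1/2$ and $\mathcal Z=\{Z:|Z|=N+2\}$. Condition (a) then holds for large $N$, because a matching $\rho$ of size $j\le h$ satisfies

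$$\Pr[Z\in\mathcal Z\cap C_\rho]=2^{-j}\binom{2N-2j}{N-j+2}4^{-(N-j)}\ge\frac{2^{-h}}N\ge N^{-4h}.$$

**Theorem 3.** *For $k=4$ there are instances with $n=8N$ nodes and weights in $\{1,2\}$ on which EE has no integrality gap, but every tree for E solving the instance has size $2^{\Omega(n^{1/3}/\log^2n)}$.*

*Proof.* Each item $v$ has nodes $a_v^0,a_v^1,b_v^0,b_v^1$, two *straight* arcs $a_v^t\to b_v^t$ and two *crossed* arcs $a_v^t\to b_v^{1-t}$. For items $v,v'$ in different parts, add the arcs $b_v^t\to a_{v'}^t$ for $t=0,1$. The crossed arcs of $P_1$ and the straight arcs of $P_2$ have weight 2. All other arcs have weight 1.

The graph consists of four cyclically ordered layers. A 4-cycle uses two straight arcs or two crossed arcs, so it has weight 5. The nodes can be partitioned into 4-cycles, and the optimum is therefore $10N$.

The set $V^l$ contains no other node from the layer of $l$. Each circulation $x^l$ thus decomposes into 4-cycles, and the LP bound of EE is $\frac54n=10N$.

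Let $u(M)$ select the four arcs between the items of each tuple. Within an item, let $v(Z)$ select the two arcs of weight 2 if the item belongs to $Z$, and the two arcs of weight 1 otherwise. The sum satisfies (1a) and the variable bounds, and has weight $8N+2|Z|=10N+4$.

An accepted tuple is straight in both items or crossed in both, so it yields two 4-cycles. As before, each row (1b) is guaranteed by the acceptance of a single tuple. Theorem 1 applies. □

### 5.2. Edge-assignment formulation

**Theorem 4.** *For every sufficiently large $k$ there is a unit-weight instance with $k\le n\le4k+3$ on which EE has no integrality gap, but every tree for EA solving the instance has size $2^{\Omega(n^{1/3}/\log^2n)}$.*

*Proof.* Put $f=\lfloor k/3\rfloor+2$ and $N=\lfloor k/2\rfloor-f-1$. The graph is a ring of three junctions and three segments, indexed by $t$ modulo 3.

*Junction $t$* has node sets

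$$I_t=\{a_t^*\}\cup\{a_{t,v}:v\in P_1\},\qquad O_t=\{b_t^*\}\cup\{b_{t,v}:v\in P_2\},$$

with all arcs between $I_t$ and $O_t$ in both directions.

*Segment $t$* has two forward paths of $f$ nodes. Each is entered from every node of $O_t$ and leads to every node of $I_{t+1}$. The segment also has a backward path of $f-1$ nodes, entered from every node of $O_{t+1}$ and leading to every node of $I_t$.

Give the three nodes $b_t^*$ the numbers 1, 2, 3. There are $n=3(2N+3f+1)$ nodes, so $k\le n\le4k+3$.

A forward path, the backward path of the same segment and four junction nodes form a cycle of length $2f+3\le k$. Take three disjoint cycles of this kind, one per segment, and cover the remaining junction nodes by 2-cycles. This exchange has value $\beta=3(2N+2f+1)$.

We show that the LP bound of EE is also $\beta$. Since $3(f-1)>k$, a closed walk of length at most $k$ makes at most two path traversals. If it makes any, it uses one forward path and the backward path of the same segment. Hence each $V^l$ misses both forward paths of some segment.

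By flow conservation, the forward flow of $x^l$ minus its backward flow is the same in all three segments. It is therefore nonpositive. Summing over $l$, the two forward paths of a segment carry total flow at most 1. The LP value is thus at most $3\big((2N+2)+f+(f-1)\big)=\beta$.

We now define the vectors for Theorem 1. In every junction, $u(M)$ selects $a_t^*\to b_t^*$ and the arcs $a_{t,v}\to b_{t,v'}$ for $\{v,v'\}\in M$. Its $y$-coordinates are zero.

Given $Z\in\mathcal Z$, call $a_{t,v}$ *old* if $v\in Z$, and call $b_{t,v}$ *old* if $v\notin Z$. All other junction nodes are *new*. Then $I_t$ has two more old nodes than $O_t$, and $O_t$ has two more new nodes than $I_t$. For each $t$, the vector $v(Z)$ selects:

- both forward paths of segment $t$, attached to two distinct new nodes of $O_t$ and two distinct old nodes of $I_{t+1}$;
- a perfect matching from the remaining nodes of $O_t$ to the remaining nodes of $I_t$, joining old to old and new to new;
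- the assignment $y_i^l=1$, where $l=b_t^*$, for all nodes $i$ on these two forward paths, all new nodes of junction $t$ and all old nodes of junction $t+1$.

Index $l$ receives $2f+2N+2\le k$ nodes, including $l$ itself. Each lies with $l$ on a cycle of length at most $2f+3$ that avoids the other two nodes $b^*_{t'}$. So none of these variables has been eliminated.

The sum $u(M)+v(Z)$ is binary, satisfies (1a) and (2a), and has value $\beta+3$. A row (2b) can fail only on a selected arc $a_{t,v}\to b_{t,v'}$ with one old end and one new end. This does not happen when $Z$ accepts $\{v,v'\}$. Condition (b) holds, and Theorem 1 applies with $m\le2n^2$ and $N=\Theta(n)$. □

### 5.3. Upper bounds

The following elementary bounds limit how far these separations can be extended.

**Theorem 5.** *Every instance is solved by a tree for E of size at most $n^n$. The LP bound $z_C$ of C is proved by a tree for EE of size $n^{O(k)}$ and, for unit weights, by a tree for EA of size $n^{O(k)}$.*

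*Proof.* For E, branch on the outgoing arcs of each node until one is fixed at 1 or all are fixed at 0. There are at most $n$ outcomes per node, and each leaf determines $x$.

For the other models, take a rational optimal dual solution $\lambda\ge0$ of the relaxation of C. Then $\sum_i\lambda_i=z_C$, and every cycle $c$ of length at most $k$ has weight at most $\sum_{i\in c}\lambda_i$.

For EE, take each $l$ in turn. Scale the form $\sum(w_{ij}-\lambda_i)x^l_{ij}$ to integer coefficients, and branch on whether it is at most 0 or at least 1. In the second child, branch on the variables $x^l$ until all are fixed or $k+1$ of them equal 1. This gives $n^{O(k)}$ leaves. All are infeasible, since an integral feasible $x^l$ is a union of cycles of length at most $k$. At the one remaining leaf all the forms are nonpositive, so the objective is at most $z_C$.

For EA, do the same with the forms $\sum_i(1-\lambda_i)y_i^l$ and the variables $y^l$. Suppose that $y^l$ is the indicator of a set $S$ in a feasible LP solution. By (1a), (2a) and (2b), we have $|S|\le k$, and $x$ restricted to $S$ is doubly stochastic. By Birkhoff's theorem $S$ can be partitioned into cycles, so $\sum_{i\in S}\lambda_i\ge|S|$. The rest of the argument is unchanged. □

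We end with the LP question left open in the working paper [1], which conjectures that E dominates EA. The conjecture fails once cycles are indexed by their lowest node, even without elimination by distances.

**Remark 1.** *Let $k\ge3$, and let EA retain $y_i^l$ for all $l\le i$, with $y_i^l=0$ for $l>i$. There is a unit-weight instance on which its LP bound is strictly smaller than that of E.*

*Proof.* Take node sets $\{1,3\}$ and $\{2,4\}$, and two disjoint paths of $k-1$ further nodes each. Add all arcs from $\{1,3\}$ to the first nodes of the paths, from their last nodes to $\{2,4\}$, and from $\{2,4\}$ to $\{1,3\}$.

Put $x=1/2$ on these twelve arcs and $x=1$ within the paths. Every path of $k$ arcs contains at least two arcs of value $1/2$, so E has LP value $n$.

Suppose that EA also has value $n$. Every node then has outflow 1, and $y_1^1=1$. By (2b), the two paths together carry at least $k-1$ units of index 1, which exhausts its capacity. Hence $y_2^2=1$. Since $y_1^2=0$, we get $x_{21}=0$, then $x_{23}=1$ and $y_3^2=1$. The paths now carry at least $k-1$ units of index 2. Its total is at least $k+1$, a contradiction. □

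## 6. Conclusions

For every fixed $k\ge4$, the advantage of the extended edge formulation over the edge formulation survives every choice of integer disjunctions and split cuts. For $k\ge5$ this holds with unit weights, even after adding valid inequalities that involve a polynomially growing number of pairs. As $k$ increases, the exponent of the lower bound approaches that of complete enumeration. The edge-assignment formulation has a similar limitation for large $k$.

These are worst-case results and make no prediction about clinical pools. We have not separated E from EE for $k=3$, or for $k=4$ with unit weights. We have also not separated EA from EE for fixed $k$ with general weights.
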